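# The growth of Lipschitz constants in stationary multistage stochastic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual Lipschitz constant of an objective function in a multistage stochastic programming problem is a product with one factor for each stage. We determine the true rate of growth in the horizon $M$ when the constraints are stationary, jointly convex, Lipschitz and always solvable, and the decisions lie in an $n$-dimensional polytope. The random vectors are independent and identically distributed, and almost surely avoid the relative boundary of the convex set of admissible data. The best constant valid for all 1-Lipschitz objectives, convex or not, then lies between $c_1\rho^M$ and $c_2M^{n-1}\rho^M$. The number $\rho\ge1$ is an expansion factor of von Neumann type attached to the faces of the polytope. It does not depend on the distribution, and for rational linear constraints it is a computable algebraic number.

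For one fixed stage cost there is no such law. Deterministic stationary linear problems realize, up to constant factors, every efficiently computable sequence of Lipschitz constants that the one-stage estimate permits. Whether these constants are bounded is undecidable.

**Keywords**

multistage stochastic programming problem, objective functions, Lipschitz property, von Neumann expansion factor, stability, undecidability

## 1 INTRODUCTION

Let

- $X\subset E_n$ be a polytope of dimension $n\ge1$, and $Z\subset E_s$ a nonempty, compact, convex set,
- $\xi^0,\xi^1,\dots$ be independent $Z$-valued random vectors on a probability space $(\Omega,S,P)$,
- $\mathcal K(x,z)\subset X$ be the set of decisions that may follow the decision $x\in X$ and the observation $z\in Z$,
- $g^M(\bar x^M,\bar z^M)$ be a Lipschitz function, where $\bar x^k=[x^0,\dots,x^k]$ and $\bar z^k=[z^0,\dots,z^k]$.

($E_n$ is the Euclidean space with the norm $|\cdot|$, and $\mathsf E$ denotes the expectation.) A typical constraint set is $\mathcal K(x,z)=\{x'\in X: f_i(x')\le h_i(x,z),\ i=1,\dots,l\}$. We consider the $(M+1)$-stage problem:

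Find
$$\inf\{\mathsf E\,g^0(x^0,\xi^0)\mid x^0\in X\},\tag{1}$$
where, for $k=0,\dots,M-1$,
$$g^k(\bar x^k,\bar z^k)=\inf\{\mathsf E\,g^{k+1}(\bar x^{k+1},\bar z^k,\xi^{k+1})\mid x^{k+1}\in\mathcal K(x^k,z^k)\}.\tag{2}$$

We measure histories by the norm $\max_j|x^j|+\max_j|z^j|$ and put
$$\Lambda_M=\sup\{\operatorname{Lip}g^0\mid \operatorname{Lip}g^M\le1\}.$$

Kaňková (1996) proved that the functions $g^k$ are Lipschitz when the constraint multifunctions are. Her constraints may vary with the stage and depend on the whole history. Her constant is a product of one-stage factors, so it gives an exponential bound on $\Lambda_M$. The intended applications were stability, approximation with a prescribed error and the choice of a sample size.

Constants of this kind now also enter decomposition methods and their complexity bounds, see Ahmed, Cabral and Freitas Paulo da Costa (2022), Lan (2022), Zhang and Sun (2022) and Leclère (2026). Dentcheva and Ruszczyński (2021) derive regularity of the whole constraint system from a stagewise condition. For convex costs the product can be avoided by assuming solvability on a neighbourhood of $X$, as in Girardeau, Leclère and Philpott (2015). That assumption already fails for the growth constraint $0\le x'\le 2x$. To our knowledge, the actual rate of growth of $\Lambda_M$ has not been determined without such a margin.

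We prove two results.

Theorem 1 assumes that $\mathcal K$ is Lipschitz, with nonempty values and a compact convex graph, and that the $\xi^k$ are identically distributed in the relative interior of $Z$. It gives an explicit number $\rho\ge 1$ such that
$$c_1\rho^M\le\Lambda_M\le c_2M^{n-1}\rho^M,\qquad M\ge1 .$$
Thus $\Lambda_M$ obeys the same estimates as the powers of an $n\times n$ matrix with spectral radius $\rho$. In particular, it is either polynomially bounded or exponential. For rational linear constraints one can decide which case occurs.

Theorem 2 concerns a single linear cost repeated at every stage. The one-stage estimate says that the Lipschitz constant, increased by one, grows by at most a fixed factor from one horizon to the next. We show that, for efficiently computable sequences and up to constant factors, this is the only restriction. It follows that no decidable condition on the data characterizes the problems whose constants are bounded in $M$.

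Several ideas are borrowed. Expansion factors and their prices go back to von Neumann (1945) and Gale (1956), see also Makarov and Rubinov (1977). Absorbing an error by mixing with an interior point is the device of Robinson (1975). Boldrin and Montrucchio (1986) showed that strong discounting lets a convex problem follow prescribed dynamics, and Nishimura and Yano (1996) found chaotic solutions of linear problems. The simulation of Turing machines by piecewise affine maps is that of Koiran, Cosnard and Garzon (1994) and Siegelmann and Sontag (1995). The closest undecidability results known to us concern switched and saturated linear systems (Blondel and Tsitsiklis 2000; Blondel, Bournez, Koiran and Tsitsiklis 2001), whose transition relations are not convex.

## 2 SOME DEFINITIONS AND AUXILIARY ASSERTIONS

We write $\Delta$ for the Hausdorff distance and $\operatorname{ri}$ for the relative interior. Lemmas 1–4 use the following assumptions.

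**A.1** The values of $\mathcal K$ on $X\times Z$ are nonempty, and its graph is compact and convex.

**A.2** There is $C\ge1$ such that $\Delta[\mathcal K(x,z),\mathcal K(y,z')]\le C(|x-y|+|z-z'|)$ on $X\times Z$.

**A.3** The $\xi^k$ are independent and identically distributed, and $P\{\xi^0\in\operatorname{ri}Z\}=1$.

The graph is compact and convex if the $f_i$ are convex, the $h_i$ are concave, and all are continuous. If they are affine, A.2 follows from A.1 (Walkup and Wets 1969). Other sufficient conditions for A.2 follow from Lemma 1 of Kaňková (1996). Assumption A.3 covers distributions with a density, discrete distributions in $\operatorname{ri}Z$, and deterministic problems, where $Z$ is a point.

The notation $a\lesssim b$ means $a\le cb$, where $c$ may depend on the constraints and the distribution, but not on time indices, points or policies.

### 2.1 Recurrent faces and the expansion factor

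A *path* is a sequence $x^0,\dots,x^T$ with $x^{k+1}\in\mathcal K(x^k,z^k)$ for some $z^k\in Z$. The paths of a given length form a compact convex set.

By a face we mean a nonempty face of $X$, possibly $X$ itself. For a face $F$, let $\varphi(F)$ be the smallest face containing
$$\mathcal K(F,Z)=\bigcup_{x\in F,\,z\in Z}\mathcal K(x,z).$$
The map $\varphi$ is monotone and acts on a finite set. We can therefore fix $N\ge1$ with $\varphi^{2N}=\varphi^N$. Put $\psi=\varphi^N$ and $D=C^N$. A face $F$ is *recurrent* if $\psi(F)=F$. Every face of the form $\psi(H)$ is recurrent.

For recurrent faces $G\subsetneq F$, let $\mathcal L(G,F)$ consist of the affine functions on the affine hull of $F$ that are nonnegative on $F$, vanish on $G$, and equal 1 at the barycentre of $F$. This set is nonempty, compact and convex. Define
$$r(G,F)=\min\{r\ge0:\ \text{some }\ell\in\mathcal L(G,F)\text{ satisfies }\ell(x^N)\le r\,\ell(x^0)\text{ for all paths with }x^0\in F\},\tag{3}$$
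$$\rho=\max\Big\{1,\ \max_{G\subsetneq F\ \text{recurrent}} r(G,F)^{1/N}\Big\}.\tag{4}$$
If there is no such pair, then $\rho=1$. The existence of the minimum in (3) is part of Lemma 3.

For a recurrent face $F$ of positive dimension, let $\nu(F)+1$ be the largest number of members of a strictly increasing chain of recurrent faces of positive dimension contained in $F$. For a point put $\nu(F)=0$. Finally, let $\nu=\nu(\psi(X))$. Then $\nu\le n-1$.

We shall use an elementary estimate. If $\ell$ is affine and nonnegative on a polytope $F$, with a nonempty zero set $H\subset F$, then
$$\operatorname{dist}(x,H)\lesssim \ell(x)\lesssim\operatorname{dist}(x,H),\qquad x\in F.\tag{5}$$
Indeed, in any representation of $x$ as a convex combination of vertices, the vertices outside $H$ have total weight $\lesssim\ell(x)$.

**Lemma 1** *Every path with $x^0\in F$ satisfies $x^k\in\varphi^k(F)$. From every $x^0\in\operatorname{ri}F$ there are paths of every length with $x^k\in\operatorname{ri}\varphi^k(F)$ for all $k$.*

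**Proof.** The first assertion is immediate. For the second it suffices to construct one step. The convex set $\mathcal K(F,Z)$ meets $\operatorname{ri}\varphi(F)$, say at $y'\in\mathcal K(y,Z)$ with $y\in F$. Write $x^0=\lambda y+(1-\lambda)w$ with $w\in F$ and $0<\lambda<1$, and take any $w'\in\mathcal K(w,Z)$. The point $\lambda y'+(1-\lambda)w'$ belongs to both $\mathcal K(x^0,Z)$ and $\operatorname{ri}\varphi(F)$. $\square$

Let $S_k$ be the $\sigma$-algebra generated by $\xi^0,\dots,\xi^{k-1}$. A *policy* on $[\tau,M]$ is a sequence of $S_k$-measurable points $x^k\in X$, $\tau\le k\le M$, with $x^{k+1}\in\mathcal K(x^k,\xi^k)$. Policies can be concatenated, pasted along $S_\tau$-measurable events, and combined convexly with $S_\tau$-measurable weights.

Given a policy $y$ and an $S_\tau$-measurable point $p\in X$, the *copy of $y$ from $p$* starts at $x^\tau=p$ and takes for $x^{k+1}$ the point of $\mathcal K(x^k,\xi^k)$ nearest to $y^{k+1}$. By A.1 and A.2 this is a policy, and
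$$|x^k-y^k|\le D\,|p-y^\tau|\qquad\text{for }\tau\le k\le\tau+N.\tag{6}$$
Copies of paths are defined in the same way.

For $0<\theta<1$ put
$$Z_\theta=\{z\in Z:\ (z-\theta z')/(1-\theta)\in Z\text{ for all }z'\in Z\},\qquad \pi(\theta)=P\{\xi^0\notin Z_\theta\}.$$
As $\theta\downarrow0$, these sets increase and cover $\operatorname{ri}Z$. Hence $\pi(\theta)\to0$.

**Lemma 2** *Let $a^0,\dots,a^T$ be a path, and let $w$ be an $S_\tau$-measurable point of a face $F$. There is a policy from $\theta a^0+(1-\theta)w$ such that*
$$x^{\tau+T}\in\theta a^T+(1-\theta)\varphi^T(F)\qquad\text{whenever }\xi^\tau,\dots,\xi^{\tau+T-1}\in Z_\theta .$$

**Proof.** Let $a^{k+1}\in\mathcal K(a^k,z^k)$ and $w^0=w$. As long as the observations stay in $Z_\theta$, let $w^{k+1}$ be the point of least norm in $\mathcal K\big(w^k,(\xi^{\tau+k}-\theta z^k)/(1-\theta)\big)$, and put $x^{\tau+k+1}=\theta a^{k+1}+(1-\theta)w^{k+1}$. This decision is feasible by A.1, and $w^k\in\varphi^k(F)$. From the first observation outside $Z_\theta$ onwards, choose the feasible decision of least norm. $\square$

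**Lemma 3** *Let $G\subsetneq F$ be recurrent. The minimum in (3) exists, and the following assertions hold.*

*a. If $G$ is maximal among the recurrent faces properly contained in $F$, then every path with $x^0\in F$ satisfies*
$$\operatorname{dist}(x^{jN},G)\lesssim\rho^{jN}\operatorname{dist}(x^0,G).$$

*b. Let $e$ be a fixed affine function, nonnegative on $X$, whose zero set in $X$ is $G$. There is $c>0$ such that, for every $0<r<r(G,F)$ and every $j\ge0$, some path with $x^0\notin G$ satisfies*
$$e(x^{jN})\ge c\,r^j\operatorname{dist}(x^0,G).$$

**Proof.** Let $H$ be any face. Copying a path from the point of $H$ nearest to $x^0$ gives
$$\operatorname{dist}(x^N,\psi(H))\le D\operatorname{dist}(x^0,H).\tag{7}$$
By (5) and (7) with $H=G$, any $\ell\in\mathcal L(G,F)$ with zero set $G$ is admissible in (3) for large $r$. The minimum exists by compactness.

a. Let $\ell$ attain the minimum, and let $H$ be its zero set in $F$. Then $H$ is a face and $G\subset H\subsetneq F$. Every path of length $N$ from $H$ ends in $H$. By Lemma 1 one of these paths ends in $\operatorname{ri}\psi(H)$, so $\psi(H)\subset H$. Thus $G=\psi(G)\subset\psi(H)\subsetneq F$, and maximality gives $\psi(H)=G$. For $j\ge1$, relations (7), (5) and (3) yield
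$$\operatorname{dist}(x^{jN},G)\lesssim\ell(x^{(j-1)N})\le\rho^{(j-1)N}\ell(x^0)\lesssim\rho^{jN}\operatorname{dist}(x^0,G).$$

b. The function $\ell(x^N)-r\ell(x^0)$ is affine in $\ell\in\mathcal L(G,F)$ and affine in the path. For each $\ell$, its maximum over the paths from $F$ is positive. By the minimax theorem there is a path of length $N$, from some $a\in F$ to some $a'\in F$, such that
$$\ell(a')>r\,\ell(a)\qquad\text{for all }\ell\in\mathcal L(G,F).\tag{8}$$
In particular $a'\notin G$, and so $a\notin G$.

By Lemma 1 choose a path $y$ with $y^{iN}\in\operatorname{ri}G$ for $i\le j$. For all small $\varepsilon>0$ we construct a path with
$$x^{iN}=\varepsilon r^ia+(1-\varepsilon r^i)b_i,\qquad b_i\in F,\qquad b_i\to y^{iN}\ \text{ as }\varepsilon\to0 .\tag{9}$$
Start with $b_0=y^0$. Given $b_i$, let $b_i'\in F$ be the end of the copy of $y^{iN},\dots,y^{(i+1)N}$ from $b_i$. By convexity the path can be continued to
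$$x^{(i+1)N}=\varepsilon r^ia'+(1-\varepsilon r^i)b_i'.$$
Define $b_{i+1}$ by the equation in (9). It lies in the affine hull of $F$ and tends to $y^{(i+1)N}$.

To see that $b_{i+1}\in F$, consider a facet inequality $\ell\ge0$ of $F$. If $\ell$ does not vanish identically on $G$, then $\ell(y^{(i+1)N})>0$, so $\ell(b_{i+1})>0$ for small $\varepsilon$. Otherwise (8) gives
$$(1-\varepsilon r^{i+1})\,\ell(b_{i+1})\ge\varepsilon r^i\big(\ell(a')-r\ell(a)\big)>0 .$$
This proves (9). Consequently
$$e(x^{jN})\ge\varepsilon r^je(a),\qquad 0<\operatorname{dist}(x^0,G)\le\varepsilon\operatorname{dist}(a,G).$$
The assertion follows from (5), with $c$ independent of $r$ and $j$. $\square$

### 2.2 The Lipschitz property of the sets of policies

For two policies on $[\tau,M]$ and $T\ge0$ put
$$d_{\tau,T}(x,y)=\mathsf E\Big[\max_{\tau\le k\le\min(\tau+T,M)}|x^k-y^k|\ \Big|\ S_\tau\Big].$$
Inequalities between random variables are meant almost surely.

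**Lemma 4** *For every recurrent face $F$ there is a constant $\kappa_F$, independent of $\tau$ and $M$, with the following property. If $y$ is a policy on $[\tau,M]$ with $y^\tau\in F$, and $p$ is an $S_\tau$-measurable point of $F$, then some policy $x$ from $p$ satisfies*
$$d_{\tau,T}(x,y)\le\kappa_F\,(T+1)^{\nu(F)}\rho^T\,|p-y^\tau|\qquad\text{for all }T\ge0.\tag{10}$$
*The same holds with $X$ in place of $F$ and $\nu$ in place of $\nu(F)$.*

**Proof.** The last assertion follows from the first. We copy $y$ for $N$ stages, after which both policies lie in the recurrent face $\psi(X)$.

We use induction on $\dim F$. For a point take $x=y$ and $\kappa_F=0$. Now let $\dim F>0$, and write $\omega(T)=(T+1)^{\nu(F)}\rho^T$. This function is nondecreasing and at least 1.

*Step 1: an estimate near a smaller recurrent face.* Suppose that $G$ is maximal among the recurrent faces properly contained in $F$. We show that some policy $x$ from $p$ satisfies
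$$d_{\tau,T}(x,y)\lesssim\omega(T)\,\zeta,\qquad\text{where }\zeta=|p-y^\tau|+\operatorname{dist}(y^\tau,G).\tag{11}$$

Let $\tau_j=\tau+jN$, and let $J$ be the last index with $\tau_J\le M$. Let $p_j$ be the point of $G$ nearest to $y^{\tau_j}$. Lemma 3a gives $|p_j-y^{\tau_j}|\lesssim\rho^{jN}\zeta$.

We define policies $u_j$ on $[\tau_j,M]$, starting at $p_j$, backwards in $j$. The policy $u_J$ is the copy of $y$. For $j<J$, the policy $u_j$ is the copy of $y$ until time $\tau_{j+1}$. At that time it lies in $G$, at a distance $\lesssim\rho^{(j+1)N}\zeta$ from $p_{j+1}$. We continue it by the induction hypothesis for $G$, applied to $u_{j+1}$.

For $\tau_j\le k<\tau_{j+1}$, $k\le M$, we have
$$u_0^k-y^k=\sum_{i=1}^j(u_{i-1}^k-u_i^k)+(u_j^k-y^k).$$
Taking maxima and conditional expectations, we obtain
$$d_{\tau,T}(u_0,y)\lesssim\rho^T\zeta+\sum_{1\le i\le T/N}\kappa_G(T+1)^{\nu(G)}\rho^{T-iN}\rho^{iN}\zeta\lesssim\omega(T)\zeta .$$
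The last inequality holds because either $\kappa_G=0$ or $\nu(G)+1\le\nu(F)$.

Fix a triangulation of $F$ using only its vertices. It represents every point as a convex combination of the vertices with Borel weights. Collecting the vertices outside $G$, we write
$$p=(1-\lambda)p'+\lambda w,\qquad p'\in G,\quad w\in F,\quad\lambda\lesssim\operatorname{dist}(p,G)\le\zeta .$$
Then $|p'-p_0|\lesssim\zeta$. The induction hypothesis gives a policy $u$ from $p'$ with $d_{\tau,T}(u,u_0)\lesssim\omega(T)\zeta$. Mix $u$ with any policy from $w$, giving the latter the weight $\lambda$. This changes each decision by at most $\lambda\operatorname{diam}X$ and proves (11).

*Step 2: a decomposition of the initial point.* Let $F$ have $m$ vertices. For a set $V$ of these vertices, write $[V]$ for the smallest face containing $V$. The barycentre of $V$ lies in $\operatorname{ri}[V]$. Whenever $\psi([V])=F$, use Lemma 1 to fix a path $a_V$ of length $N$ from this barycentre to a point of $\operatorname{ri}F$. There are finitely many such paths. Hence, for some $\varsigma>0$, the face $F$ contains the ball of radius $\varsigma$ about each $a_V^N$. Here and below, balls are taken in the affine hull of $F$.

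Write $p=\sum_i\lambda_iv_i$, with the vertices ordered so that $\lambda_1\ge\dots\ge\lambda_m$. Let $j$ be the first index for which $V=\{v_1,\dots,v_j\}$ satisfies $\psi([V])=F$. Put
$$\alpha=\sum_{i=1}^m\min(\lambda_i,\lambda_j),\qquad \alpha w=\sum_{i=1}^m\min(\lambda_i,\lambda_j)v_i,\qquad(1-\alpha)p'=\sum_{i<j}(\lambda_i-\lambda_j)v_i .$$
Then $p=(1-\alpha)p'+\alpha w$. This decomposition has two properties.

- If $\alpha>0$, each vertex of $V$ has weight at least $1/m$ in $w$, since $\alpha\le m\lambda_j$. Hence $w\in\theta a_V^0+(1-\theta)F$ for every $0<\theta\le1/m$.
- If $\alpha<1$, then $p'$ lies in $H=[\{v_1,\dots,v_{j-1}\}]$, and $\psi(H)\subsetneq F$. Hence $\psi(H)$ is contained in a face $G$ of the kind considered in Step 1.

*Step 3: absorbing the error.* Fix $\theta\le1/m$ so small that $DN\pi(\theta)\le1/2$. We prove (10) by backward induction on $\tau$, with a constant $\kappa\ge D$ chosen at the end. The constants hidden in $\lesssim$ do not depend on $\kappa$.

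If $\tau+N>M$, the copy of $y$ suffices. Otherwise put $\sigma=\tau+N$ and $\eta=|p-y^\tau|$. We may work separately on finitely many $S_\tau$-measurable events. We can thus regard $V$, $G$ and the cases distinguished below as fixed. On $\{\eta=0\}$ take $x=y$, and assume from now on that $\eta>0$.

Let $\tilde x$ be the copy of $y$ from $p$ on $[\tau,\sigma]$. If $\alpha<1$, let $\tilde p$ be the copy of $y$ from $p'$. Then $\tilde p^\sigma\in G$, and
$$|\tilde p^k-y^k|\lesssim\eta+\alpha,\qquad\tau\le k\le\sigma.$$
If $\alpha=1$, put $\tilde p=y$. In both cases, every $S_\sigma$-measurable point $q\in F$ starts a policy $\tilde q$ on $[\sigma,M]$ with
$$d_{\sigma,T}(\tilde q,y)\lesssim\omega(T)\big(|q-y^\sigma|+\eta+\alpha\big).\tag{12}$$
For $\alpha<1$ this is (11) at time $\sigma$. For $\alpha=1$ any policy will do, since $X$ is bounded.

If $\alpha\theta\varsigma\le D\eta$, follow $\tilde x$ until time $\sigma$ and then apply (12) with $q=\tilde x^\sigma$. This gives $d_{\tau,T}(x,y)\lesssim\omega(T)\eta$.

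It remains to treat the case
$$t:=\frac{D\eta}{\alpha\theta\varsigma}\in(0,1).$$
Here $\eta\lesssim\alpha$ and $t\alpha\lesssim\eta$. Let $\tilde w$ be the policy from $w$ given by Lemma 2 for the path $a_V$. On $[\tau,\sigma]$ define two policies from $p$ by
$$u=(1-\alpha)\tilde p+\alpha\tilde w,\qquad x=(1-t)\tilde x+tu .$$
On this interval $|u^k-y^k|\lesssim\alpha$, and therefore $|x^k-y^k|\lesssim\eta$.

Let $\Omega'=\{\xi^\tau,\dots,\xi^{\sigma-1}\in Z_\theta\}$. On $\Omega'$ we have $u^\sigma\in\alpha\theta a_V^N+(1-\alpha\theta)F$. Thus $F$ contains the ball of radius $\alpha\theta\varsigma=D\eta/t$ about $u^\sigma$. By (6), the point
$$q=u^\sigma+\mathbf 1_{\Omega'}\,\frac{1-t}{t}\,(\tilde x^\sigma-y^\sigma)$$
belongs to $F$, and $|q-y^\sigma|\lesssim\alpha$. Take $\tilde q$ from (12), and put $v=(1-t)y+t\tilde q$ on $[\sigma,M]$. Then
$$d_{\sigma,T}(v,y)\lesssim\omega(T)\,t\alpha\lesssim\omega(T)\eta .$$

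On $\Omega'$ we have $v^\sigma=x^\sigma$. Outside $\Omega'$ we have $|v^\sigma-x^\sigma|=(1-t)|y^\sigma-\tilde x^\sigma|\le D\eta$. Continue $x$ after time $\sigma$ by the backward induction hypothesis, applied to $v$. Since $P(\Omega\setminus\Omega'\mid S_\tau)\le N\pi(\theta)$, we obtain in all cases
$$d_{\tau,T}(x,y)\le\big(c+\kappa DN\pi(\theta)\big)\,\omega(T)\eta\le(c+\kappa/2)\,\omega(T)\eta,$$
with $c$ independent of $\kappa$. The choice $\kappa=\max(D,2c)$ closes both inductions. $\square$

### 2.3 Convex costs that enforce piecewise affine dynamics

The last auxiliary assertion is needed only for Theorem 2. It is a polyhedral form of the idea of Boldrin and Montrucchio (1986). Call a function *elementary* if it is given by an expression built from rational affine functions by rational linear combinations, maxima and minima.

**Lemma 5** *Let $Q$ be a unit cube, and let $\Phi:Q\to Q$ have elementary coordinates. One can compute an elementary function $W$ and a number $L\ge1$ with the following properties.*

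*a. The function $\|q'-\Phi(q)\|_1+W(q)$ is a maximum of finitely many rational affine functions of $(q,q')$.*

*b. Let $0<\gamma\le1/(2L+1)$, and let $U:Q^M\to E_1$ be 1-Lipschitz for $\|\cdot\|_1$. For fixed $q^0$, the expression*
$$\sum_{k=0}^{M-1}\gamma^k\big(\|q^{k+1}-\Phi(q^k)\|_1+W(q^k)\big)-\gamma^MU(q^1,\dots,q^M)$$
*is minimized by the orbit $q^k=\Phi^k(q^0)$. The minimum is $2(L+1)$-Lipschitz in $q^0$ for $\|\cdot\|_1$.*

*c. The number $L$ does not depend on the constant terms in the expression for $\Phi$.*

**Proof.** The identity
$$\max(f^+-f^-,\,h^+-h^-)=\max(f^++h^-,\,h^++f^-)-(f^-+h^-)$$
lets us write, recursively, $\Phi_i=\Phi_i^+-\Phi_i^-$, where $\Phi_i^\pm$ are maxima of rational affine functions. The slopes of these affine functions do not depend on the constant terms. Put $W=\sum_i(\Phi_i^++\Phi_i^-)$, and compute from the slopes a common Lipschitz constant $L\ge1$ of $\Phi$ and $W$ for $\|\cdot\|_1$. This gives c. Assertion a follows from
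$$|q_i'-\Phi_i(q)|+\Phi_i^+(q)+\Phi_i^-(q)=\max\{q_i'+2\Phi_i^-(q),\ 2\Phi_i^+(q)-q_i'\}.$$

For b, put $\varepsilon_i=\|q^{i+1}-\Phi(q^i)\|_1$. Then $\|q^k-\Phi^k(q^0)\|_1\le\sum_{i<k}L^{k-1-i}\varepsilon_i$. Compared with the orbit, the terms containing $W$ and $U$ decrease by at most
$$(L+1)\sum_{k=1}^M\gamma^k\sum_{i<k}L^{k-1-i}\varepsilon_i\le\frac{(L+1)\gamma}{1-\gamma L}\sum_i\gamma^i\varepsilon_i\le\sum_i\gamma^i\varepsilon_i .$$
Hence the orbit is optimal. Its value has a Lipschitz constant of at most $(L+1)\sum_k(\gamma L)^k\le2(L+1)$. $\square$

## 3 THE MAIN RESULTS

### 3.1 The best constant for all Lipschitz objectives

**Theorem 1** *Let A.1, A.2 and A.3 hold. Let $\rho$ be given by (4), and let $\nu\le n-1$ be as in Section 2.1. There are $c_1,c_2>0$ such that, for every $M\ge1$,*

1. *if $g^M$ is 1-Lipschitz, then*
$$\operatorname{Lip}g^k\le c_2\,(M-k+1)^{\nu}\rho^{M-k},\qquad k=0,\dots,M,$$
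2. *for some 1-Lipschitz affine $g^M$ depending on a single decision, the objective $\mathsf E\,g^0(\cdot,\xi^0)$ of (1) has Lipschitz constant at least $c_1\rho^M$.*

*In particular,*
$$c_1\rho^M\le\Lambda_M\le c_2(M+1)^\nu\rho^M .$$

**Proof.** By A.1 and A.2, all functions in (2) are continuous and the minima are attained. Measurable minimizers exist (Rockafellar and Wets 1998, Theorem 14.37). Backward induction and independence therefore give
$$\mathsf E\,g^{k+1}(\bar x^k,p,\bar z^k,\xi^{k+1})=\min\ \mathsf E\,g^M(\bar x^k,x^{k+1},\dots,x^M,\bar z^k,\xi^{k+1},\dots,\xi^M),\tag{13}$$
where the minimum is over the policies on $[k+1,M]$ from $p$. This includes $k=-1$, with empty histories.

1. Compare two arguments of the left side of (13). Take an optimal policy for one of them, and apply Lemma 4 to obtain a policy for the other. By symmetry, the left side of (13) has Lipschitz constant $\lesssim(M-k)^\nu\rho^{M-k-1}$. By A.2, the single minimization in (2) multiplies this constant by at most $1+C$.

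2. If $\rho=1$, take a linear function of $x^0$ of norm one. Otherwise choose $G\subsetneq F$ with $r(G,F)=\rho^N$, and a 1-Lipschitz function $e$ as in Lemma 3b. Put $j=\lfloor M/N\rfloor$ and $g^M=-e(x^{jN})$. By Lemma 1, the objective of (1) vanishes on $G$.

For $0<r<\rho^N$, let $a$ be the path from Lemma 3b, and let $w$ be the point of $G$ nearest to $a^0$. By Lemma 2, the objective at $\theta a^0+(1-\theta)w$ is at most
$$-\theta\,e(a^{jN})\,(1-\pi(\theta))^{jN}.$$
This point is at distance $\theta\operatorname{dist}(a^0,G)$ from $w$. Letting $\theta\to0$ shows that the Lipschitz constant is at least $cr^j$. Letting $r\uparrow\rho^N$ gives the lower bound $c\rho^{jN}\ge c\rho^{-N}\rho^M$. $\square$

**Corollary 1** *Under A.1, A.2 and A.3 the following assertions hold.*

1. *The limit of $\Lambda_M^{1/M}$ equals $\rho$ and is the same for all distributions satisfying A.3. Either $\Lambda_M=O(M^{n-1})$, or $\Lambda_M$ grows exponentially.*
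2. *If $X$, $Z$ and the graph of $\mathcal K$ are rational polytopes, then $\rho$ is an algebraic number computable from the data. It is decidable which of the two cases occurs.*
3. *Let $g^M$ be 1-Lipschitz. Replace the common distribution $P_1$ of the $\xi^k$ by any distribution $P_2$ on $Z$. The optimal value of (1) changes by at most $c_2(M+1)^{\nu+1}\rho^M\,\mathcal W(P_1,P_2)$, where $\mathcal W$ is the Wasserstein distance of order one.*
4. *Let $g^M=\sum_{k\le M}\delta^kf^k(x^k)$, where $0<\delta\le1$ and the $f^k$ are 1-Lipschitz. If $\delta\rho<1$, the objective of (1) is Lipschitz uniformly in $M$ and in the $f^k$. If $\delta\rho>1$, there is no such uniform constant.*

**Proof.** Assertion 1 is immediate. It also shows that (4) does not depend on the choice of $N$.

In 2, the faces, the map $\varphi$ and the number $N$ are computable by linear programming. Each number (3) is defined by a first-order formula over the reals with rational coefficients. It is therefore algebraic and computable (Tarski 1951).

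In 3, let $\varepsilon_k$ be the uniform distance between the two versions of $g^k$. Then $\varepsilon_M=0$ and
$$\varepsilon_k\le\varepsilon_{k+1}+\mathcal W(P_1,P_2)\operatorname{Lip}g^{k+1},$$
where $g^{k+1}$ is the function belonging to $P_1$. The same estimate applies to (1). Sum these inequalities and use Theorem 1.

In 4, Lemma 4 and (13) bound the Lipschitz constant by a multiple of $\sum_k(k+1)^\nu(\delta\rho)^k$. For $\delta\rho>1$, use the objective from assertion 2 of Theorem 1, multiplied by $\delta^{jN}$. $\square$

**Remark 1** The power $n-1$ cannot be lowered. Let $X=[0,1]^n$ and $\lambda\ge1$, with the constraints $x_i'\le\lambda x_i+x_{i+1}$, where $x_{n+1}=0$. The recurrent faces are $F_j=\{x_{j+1}=\dots=x_n=0\}$, $0\le j\le n$. A multiple of $x_j$ in (3) gives $r(F_i,F_j)\le\lambda^N$ for $i<j$. For $g^M=-x_1^M$, the slope near the origin is at least $\binom M{n-1}\lambda^{M-n+1}$. Thus $\rho=\lambda$, and $\Lambda_M$ has the exact order $M^{n-1}\rho^M$.

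**Remark 2** If every vertex of $X$ has a feasible successor in $\operatorname{ri}X$, then $X$ is the only recurrent face, and $\Lambda_M$ is bounded. Under A.1–A.3 this covers the Slater-type condition (i.2) of Kaňková (1996). It also covers the constraint $x'\le4x+z$ on $X=Z=[0,1]$ with uniformly distributed $\xi^k$, for which the product bound is exponential.

The same constraint shows that the boundary condition in A.3 cannot be omitted. If $\xi^k$ equals 0 or 1 with equal probabilities, then $g^M=-x^M$ gives an objective in (1) with slope $-2^M$ at the origin, although $\rho=1$.

### 3.2 The constants for one fixed stage cost

By a *stationary linear problem* we mean a deterministic problem in which $X$ and the graph of $\mathcal K$ are rational polytopes, all sets $\mathcal K(x)$ are nonempty, and one rational affine cost $f(x,x')$ is paid at every stage. For a rational discount factor $\delta\in(0,1]$ put
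$$V_0=0,\qquad V_{M+1}(x)=\min\{f(x,x')+\delta V_M(x')\mid x'\in\mathcal K(x)\},\qquad L_M=1+\operatorname{Lip}V_M .$$
Assumptions A.1–A.3 hold, and $V_M$ is the function $g^0$ belonging to $g^M=\sum_{k<M}\delta^kf(x^k,x^{k+1})$.

By A.2, the ratios $L_{M+1}/L_M$ are bounded above. This is the one-stage estimate behind the product bound. The next theorem is its converse.

**Theorem 2** *Let $\delta\in(0,1]$ be rational, and let $j_1,j_2,\dots$ be nonnegative integers. If*

1. *$j_{M+1}\le j_M+J$ for some integer $J\ge1$ and all $M$,*
2. *a multitape Turing machine computes $j_M$ from $M$, both written in binary, in $o(M)$ steps,*

*then there are a stationary linear problem with discount factor $\delta$ and constants $c_3,c_4>0$ such that*
$$c_3\,2^{j_M}\le L_M\le c_4\,2^{j_M}\qquad\text{for all }M\ge1 .$$
*The problem can be computed from the machine, $J$ and $\delta$.*

For example, $L_M$ can have the exact order $\log\log M$, $M^{\sqrt2}$, $\exp\sqrt M$ or $e^M$.

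**Proof.** We first use a small discount factor $\gamma=2^{-\beta}$, where the integer $\beta\ge J$ is chosen below. Put
$$R=2^{3\beta},\qquad t(m)=\lceil(m+j_m/\beta)/3\rceil .$$
Then
$$2^{j_m}\le\gamma^mR^{t(m)}\le2^{j_m+3\beta},\qquad1\le t(m)\le2m/3+O(1).\tag{14}$$

One variable will grow by the factor $R$ at each stage. A controller will store its value at time $t(m)$ and pay it out at time $m$. Since $L_M$ refers to the whole polytope, we must also control initial points that encode no valid computation. For this reason, storing a value will restart the controller.

*Step 1: the controller.* Its state $q$ lies in a unit cube $Q$ and has

- *digital* coordinates: control bits, including the flags *reset* and *done*, two stacks for each tape, and an input stack,
- real registers $\mu,h,h_*,y_1,y_2$,
- output coordinates $a,b,e$.

A stack of bits $d_1d_2\dots$ is stored as $\sum_i4d_i5^{-i}\in[0,\frac15]\cup[\frac45,1]$. Pushing $d$ is the map $r\mapsto(r+4d)/5$. Popping $d$ is the map $r\mapsto5r-4d$, truncated to $[0,1]$.

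A digital coordinate *reads* 0 if it is at most $\frac13$, and 1 if it is at least $\frac23$. For a pattern $\chi$ of readings of all digital coordinates, let $Q_\chi\subset Q$ be the corresponding box. On each box we prescribe an elementary update $\Phi_\chi$, with values in $[0,1]$, of the digital coordinates and of $h_*,y_1,y_2$. The updates execute the following program, and always write control bits as exactly 0 or 1.

- *Waiting.* Pop the input stack at each step. When a 0 is popped, raise the flag *reset*.
- *Reset.* This instruction applies to every pattern in which *reset* reads 1. Put $h_*=h$ and $y_1=y_2=0$. Keep the input stack. Give all other digital coordinates their initial values for the computation, with both flags lowered and the code of $\beta$ on one stack.
- *Computation.* Pop from the input stack a self-delimiting binary code of a positive integer $m$. Compute $j_m$ and $t(m)$. By Horner steps $y\mapsto\min(1,2y+d\mu)$, $d\in\{0,1\}$, produce $y_1=\min(1,t(m)\mu)$ and $y_2=\min(1,m\mu)$. Then raise *done* and remain idle. This phase never raises *reset*.

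Unused patterns are treated arbitrarily. The computation takes $o(m)$ steps.

Distinct boxes have distance at least $\frac13$ in the maximum norm. Hence the formula
$$\Phi_i(q)=\max_\chi\big(\Phi_{\chi,i}(q)-3\operatorname{dist}_\infty(q,Q_\chi)\big)_+$$
extends the prescribed updates to $Q$. On the whole cube we update $\mu$ and the clock $h$ by
$$\mu'=\mu,\qquad h'=\min(1,h+\mu).$$
Define
$$B(q)=\min_{i\ \mathrm{digital}}\big(|q_i-\tfrac12|-\tfrac16\big)_+,\qquad A(q)=\min\{B(q),\,(q_{\rm reset}-\tfrac12)_+\},$$
$$E(q)=\Big(\min\big\{q_{\rm done}-\tfrac12,\ 1-h,\ 1-y_1,\ 1-y_2,\ y_1+\mu-h_*,\ \mu-|h-h_*-y_2+y_1|\big\}\Big)_+ .$$
If $B(q)>0$, the step from $q$ follows the program. If $A(q)>0$, this step is a reset. Complete $\Phi$ by
$$a'=A(q),\qquad b'=B(q),\qquad e'=E(\Phi(q)).$$
There is no circularity, since $E$ does not involve the output coordinates.

The number $\beta$ enters $\Phi$ only as a constant written at the reset. Thus the number $L$ of Lemma 5 does not depend on it. We now choose $\beta\ge J$ so that $\gamma\le\min\{\delta,1/(2L+1)\}$.

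*Step 2: the problem.* The decision is $(q,u,v,w)\in Q\times[0,1]^3$. The constraints on the next decision are
$$u'\le Ru,\qquad v'\le v+u,\qquad v'\le v+a',\qquad v'\le b',\qquad w'\le v',\qquad w'\le e',$$
where $a',b',e'$ are the output coordinates of $q'\in Q$. They are always solvable. The stage cost is
$$\|q'-\Phi(q)\|_1+W(q)+w-\gamma w' .$$
By Lemma 5a it is a maximum of rational affine functions. One additional bounded epigraph coordinate makes it affine, and $V_M$ does not depend on that coordinate.

The discounted terms $w-\gamma w'$ sum to $w^0-\gamma^Mw^M$. For given $q^1,\dots,q^M$ it is therefore optimal to take all $u^k,v^k,w^k$ as large as possible. The resulting $w^M$ is 1-Lipschitz in $(q^1,\dots,q^M)$ for $\|\cdot\|_1$. By Lemma 5b the orbit $q^k=\Phi^k(q^0)$ is optimal, and
$$V_M=w^0+\sum_{k<M}\gamma^kW(q^k)-\gamma^Mw^M,$$
where
$$u^k=\min(1,R^ku^0),\qquad v^{k+1}=\min\{v^k+\min(u^k,A(q^k)),\,B(q^k)\},\qquad w^M=\min\{v^M,E(q^M)\}.\tag{15}$$
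The functions $V_M$ are uniformly bounded, and uniformly Lipschitz in $q^0,v^0,w^0$. It remains to study the dependence of $\gamma^Mw^M$ on $u^0$.

*Step 3: the upper bound.* Fix arbitrary $q^0$ and $v^0$, and suppose that $w^M$ is not constant in $u^0$. By (15), $E(q^M)>0$, and $A(q^k)>0$ for some $k<M$. Let $t$ be the last such $k$. We also have $B(q^k)>0$ for $t\le k<M$, since otherwise $v^M=0$.

Thus the controller is reset at time $t$ and afterwards executes the computation correctly on the bits it reads from the input stack. Since $E(q^M)>0$, it has finished by time $M$, having read some integer $m$. The same inequality shows that $\mu>0$ and that $h,y_1,y_2$ have not been truncated. At time $M$, therefore,
$$h=h^0+M\mu,\qquad h_*=h^0+t\mu,\qquad y_1=t(m)\mu,\qquad y_2=m\mu .$$
The last two terms in the definition of $E$ give $t\le t(m)$ and $M-t=m-t(m)$. Put $i=m-M=t(m)-t\ge0$.

By (15), the Lipschitz constant of $w^M$ in $u^0$ is at most $\sum_{k\le t}R^k\le2R^t$. By (14) and assumption 1,
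$$\gamma^MR^t=\gamma^mR^{t(m)}2^{-2\beta i}\le2^{j_m+3\beta-2\beta i}\le2^{j_M+3\beta}.$$
Hence $L_M\le c_42^{j_M}$.

*Step 4: the lower bound.* Start the controller in the waiting phase, with blank tapes, $h^0=0$ and $\mu=1/(2M)$. Put on the input stack $t(M)-1$ ones, a zero and the code of $M$. Take $v^0=0$.

Then $B>0$ along the orbit, and $A>0$ only at time $t(M)$. For large $M$, the computation ends before time $M$ by (14), and $E(q^M)>0$. For all sufficiently small $u^0$, relation (15) gives $w^M=R^{t(M)}u^0$. Thus $L_M\ge2^{j_M}$. The finitely many remaining horizons are absorbed in $c_3$, since $L_M\ge1$.

*Step 5: the prescribed discount factor.* Let $X,\mathcal K,f$ denote the data just constructed. Replace $X$ by $\{(\sigma,\sigma x):0\le\sigma\le1,\ x\in X\}$. Allow the transitions
$$(\sigma,\sigma x)\to(\sigma',\sigma'x'),\qquad\sigma'=\gamma\sigma/\delta,\quad x'\in\mathcal K(x),$$
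at the cost $\sigma f(x,x')$. This is a stationary linear problem. With the discount factor $\delta$, its objective functions are $\sigma V_M(x)$.

Setting $\sigma=1$ preserves the lower bound. The upper bound is preserved because the $V_M$ are uniformly bounded and
$$\sigma_2|x_1-x_2|\le|\sigma_1x_1-\sigma_2x_2|+|\sigma_1-\sigma_2|\,|x_1| .$$
All steps of the construction are effective. $\square$

**Corollary 2** *For every rational $\delta\in(0,1]$, the set of stationary linear problems with discount factor $\delta$ and $\sup_ML_M<\infty$ is $\Sigma^0_2$-complete. In particular, neither this set nor its complement is recursively enumerable.*

**Proof.** For given integers $M$ and $c$, the inequality $L_M\le c$ is decidable (Tarski 1951). Boundedness has the form $\exists c\,\forall M\ (L_M\le c)$, so it belongs to $\Sigma_2^0$.

The set of Turing machines that print only finitely many times is $\Sigma_2^0$-complete (Soare 1987). Given a machine, define for $2^i\le M<2^{i+1}$
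$$j_M=\begin{cases}M-2^i&\text{if the machine prints at step }i,\\0&\text{otherwise.}\end{cases}$$
Then $j_{M+1}\le j_M+1$, and $j_M$ is computable in time polynomial in $\log M$. Apply Theorem 2. If the machine prints finitely often, $L_M$ is bounded. Otherwise $L_M\ge c_32^{(M-1)/2}$ for infinitely many $M$. $\square$

## 4 CONCLUSION

Under A.1–A.3, exponential growth of the best Lipschitz constant has a single cause: the constraints allow expansion away from a recurrent face of the decision polytope. Formula (4) gives its exact rate, and all other effects contribute at most a factor of order $M^{n-1}$. When $\rho=1$, the product bound can be replaced by a polynomial one, both for the objective functions and for stability with respect to the distribution. For one fixed stage cost no comparable classification is possible, even in the deterministic linear case.

Theorem 1 does not cover nonpolyhedral decision sets, constraints that are not jointly convex, or distributions charging the relative boundary of $Z$. We have not determined the exact polynomial factor for each individual system. Our computation of $\rho$ enumerates faces, and we do not claim that it is efficient.
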